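\documentclass[10pt,letterpaper,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{On the Number of Stationary Points in Capacity Computation for the Two-User Binary Multiple-Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper counts the interior stationary points of the weighted sum-rate of a two-user multiple-access channel with binary inputs and a binary output that depends on both inputs. B\"uhler and Wunder proved that there is at most one for a three-parameter family and one ordering of the weights, and conjectured the same for all channels. We treat the four-parameter class in which the user of larger weight moves the output probability in the same direction, whatever the other user sends. Apart from an explicit exception at equal weights, there are at most three stationary points, and three occur for every weight vector, so the conjecture is false. Polynomial conditions on the channel lower the bound to one or zero and contain the earlier theorem. At equal weights, the bound three holds for every channel whose transition matrix has at least three distinct rows. Outside the class, four nondegenerate stationary points occur for every weight ratio in $(1,4/3)$.
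\end{abstract}

\section{Introduction}
The capacity region of the discrete memoryless multiple-access channel (MAC) has a single-letter description \cite{ahlswede,liao}. To evaluate it, one has to optimize over product distributions, and this problem is not convex. For growing alphabets it is NP-hard \cite{leditzky}. Inner and outer bounds can be computed by relaxing the independence constraint \cite{calvo}, and the two-user sum capacity can be approximated by global search \cite{seshadri}. Less is known about the shape of the objective function, even for two users with binary inputs and binary output, the $(2,2;2)$-MAC. Its Karush-Kuhn-Tucker (KKT) conditions for the sum-rate were studied in \cite{watanabe}, and in \cite{jiang} for a photon-counting receiver. The work closest to ours is that of B\"uhler and Wunder \cite{bw}. They consider the 3-parameter $(2,2;2)$-MAC, in which one symbol of user 1 makes the output independent of user 2. When user 2 has the larger weight, they show that the weighted sum-rate has at most one interior stationary point. On numerical evidence, they conjecture this for every $(2,2;2)$-MAC.

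{\bf Contributions.}
We extend the theorem of \cite{bw} from a hypersurface to half of the cube of all channels, namely to those that are monotone in the input of the user of larger weight. We call these channels {\em aligned}. Theorem \ref{thm:main} bounds the number of stationary points by zero, one or three, according to the signs of two polynomials in the transition probabilities. The only exception occurs when the weights are equal and three rows of the transition matrix coincide. The first two cases are full-dimensional and contain the theorem of \cite{bw}. The bound three is attained on an open set of channels for every weight vector (Proposition \ref{prop:three}), which disproves the conjecture. For the sum-rate, we obtain the sharp bound three for all channels with at least three distinct rows (Theorem \ref{thm:sum}). For unequal weights, alignment cannot be dropped in general (Proposition \ref{prop:four}). We prove no upper bound for non-aligned channels with unequal weights.

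{\bf Organization.}
Section \ref{sec:problem} fixes the notation. Section \ref{sec:general} recalls the known result, gives a first counterexample and eliminates one variable. The main theorem is proved in Section \ref{sec:aligned}. Section \ref{sec:nonaligned} treats non-aligned channels, and Section \ref{sec:conclusions} states what remains open.

\section{Problem formulation}\label{sec:problem}
A $(2,2;2)$-MAC has inputs $X_1,X_2$ and output $Y$, all with values in $\{1,2\}$. Let $a,b,c,d\in[0,1]$ be the probabilities of $Y=1$ given $(X_1,X_2)=(1,1),(1,2),(2,1),(2,2)$, respectively. We number the users so that their weights satisfy $0<w_1\le w_2$. The maximum of $w_1R_1+w_2R_2$ over the capacity region then equals the maximum of $w_1I(X_1;Y)+w_2I(X_2;Y|X_1)$ over independent inputs \cite{bw}.

{\bf Notation and conventions.}
Logarithms are natural, $H$ is the binary entropy function and $D$ the binary divergence. We write $\bar x=1-x$, $V(x)=x\bar x$ and $\ell(x)=\ln(x/\bar x)$, so that $H'=-\ell$ and $\ell'=1/V$. Let
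\[
w=w_2/w_1,\quad \mu=w-1\ge0,\quad \Delta_1=a-b,\quad \Delta_2=c-d,\quad \delta_0=b-d,\quad \delta_1=a-c.
\]
As in \cite{bw}, we always exclude the channels with $\Delta_1=\Delta_2=0$ or $\delta_0=\delta_1=0$, whose output ignores one input. For $p=\Pr[X_1=1]$ and $q=\Pr[X_2=1]$, put
\[
u_1=b+q\Delta_1,\quad u_2=d+q\Delta_2,\quad \delta=u_1-u_2=q\delta_1+\bar q\delta_0,\quad y=pu_1+\bar pu_2 .
\]
We also use the following functions of $q$:
\[
L_1=qH(a)+\bar qH(b),\quad L_2=qH(c)+\bar qH(d),\quad I_i=H(u_i)-L_i,\quad G_i=wI_i-H(u_i)=\mu H(u_i)-wL_i .
\]
Thus $I_i=I(X_2;Y|X_1=i)$. With $k_i=\Delta_i^2/V(u_i)$, read as $0$ if $\Delta_i=0$, we have $I_i''=-k_i$ and $G_i''=-\mu k_i$. Since $I_i(0)=I_i(1)=0$,
\begin{equation}\label{eq:green}
I_i'(q)=\int_q^1\bar t\,k_i(t)\,dt-\int_0^q t\,k_i(t)\,dt .
\end{equation}

{\bf Optimization problem.}
After division by $w_1$, the function to be maximized on $[0,1]^2$ is
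\begin{equation}\label{eq:psi}
\Psi(p,q)=I(X_1;Y)+w(pI_1+\bar pI_2)=H(y)+pG_1+\bar pG_2 .
\end{equation}
A {\em stationary point} always means a zero of $\nabla\Psi$ in the open square $(0,1)^2$. It is {\em nondegenerate} if the Hessian there is nonsingular. By the implicit function theorem, such a point persists, with its type, under small changes of the channel.

\section{The $(2,2;2)$-MAC}\label{sec:general}
\subsection{Stationary points; relation to prior work}
The main theorem of \cite{bw} assumes $w_1\le w_2$, $a=b\notin\{c,d\}$ and $c>d$. It gives no stationary point if $a\in(d,c)$, and at most one otherwise.

To see that uniqueness can fail, consider the {\em switch channel}, whose output is $X_1$ with probability $\epsilon\in(0,1)$ and $X_2$ otherwise:
\begin{equation}\label{eq:switch}
(a,b,c,d)=(1,\epsilon,\bar\epsilon,0).
\end{equation}
For $w_1=w_2$, we have $\Psi=H(\epsilon p+\bar\epsilon q)-H(\epsilon)(p\bar q+\bar pq)$. With $\sigma=2y-1$, stationarity is equivalent to
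\[
2p-1=\frac{\sigma}{2\epsilon},\qquad 2q-1=\frac{\sigma}{2\bar\epsilon},\qquad \artanh\sigma=\frac{H(\epsilon)}{4\epsilon\bar\epsilon}\,\sigma .
\]
The last equation is the Curie-Weiss mean-field equation. For $\epsilon=0.061$,
\[
1<\frac{H(\epsilon)}{4\epsilon\bar\epsilon}=1.0025\ldots<1+\frac{4\epsilon^2}{3}<\frac{\artanh2\epsilon}{2\epsilon},
\]
so it has three solutions with $|\sigma|<2\epsilon$. They give three stationary points. The point $(1/2,1/2)$ is a saddle, because its Hessian determinant is $4H(\epsilon)(4\epsilon\bar\epsilon-H(\epsilon))<0$.

According to the account of \cite{watanabe} given in \cite{bw}, the KKT conditions suffice for sum-rate optimality whenever $(a-c)(b-d)\ge0$. The example and its perturbations into $(0,1)^4$ show that the statement does not hold in this form.

\subsection{Elimination of one variable}
Following \cite{bw}, we solve $\partial_p\Psi=0$ explicitly. Wherever $\delta(q)\ne0$, define
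\[
h=\frac{G_1-G_2}{\delta},\qquad r=\ell^{-1}(h),\qquad f_i=G_i'-\Delta_ih,\qquad \phi=H(r)+G_2+(r-u_2)h .
\]
Then $\phi(q)$ is the maximum of the last expression in (\ref{eq:psi}) over all real $p$ with $y\in(0,1)$, attained at $y=r$. The function $h$ is the one used in \cite{bw}. Finally, let
\[
T(q)=-\int_0^1\ell(\sigma u_1+\bar\sigma u_2)\,d\sigma,\qquad\text{so that}\qquad \delta T=H(u_1)-H(u_2).
\]

\begin{lem}\label{lem:reduction}
A point $(p,q)\in(0,1)^2$ with $\delta(q)\neq0$ is stationary if and only if
\begin{equation}\label{eq:stat}
\ell(y)=h(q)\quad\text{and}\quad pf_1(q)+\bar pf_2(q)=0 .
\end{equation}
Wherever $\delta\ne0$,
\begin{gather}
f_1-f_2=\delta h',\qquad f_i'=-\mu k_i-\Delta_ih',\qquad (\delta^2h')'=-\mu\delta(k_1-k_2),\qquad \phi'=f_2+(r-u_2)h',\label{eq:ids}\\
\delta^2h'=\mu\delta^2T'+w\delta_0\delta_1\bigl(T(0)-T(1)\bigr),\label{eq:hprime}
\end{gather}
where the last term is read as $0$ if $\delta_0\delta_1=0$. Moreover, for $t\in(0,1)$ with $\delta(t)\ne0$ and all $(p,q)\in[0,1]^2$,
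\begin{equation}\label{eq:dual}
\Psi(p,q)\le\phi(t)+(q-t)\bigl(pf_1(t)+\bar pf_2(t)\bigr).
\end{equation}
\end{lem}
\begin{IEEEproof}
Differentiation gives (\ref{eq:stat}) and (\ref{eq:ids}). For (\ref{eq:hprime}), write $h=\mu T-w(L_1-L_2)/\delta$. Here $L_1-L_2$ is affine in $q$, with values $\delta_0T(0)$ and $\delta_1T(1)$ at $q=0$ and $q=1$. For (\ref{eq:dual}), use the standard tangent bound $H(y)\le H(r(t))+h(t)(r(t)-y)$, and then bound the concave functions $q\mapsto G_i(q)-h(t)u_i(q)$ by their tangents at $t$. These two functions agree at $t$.
\end{IEEEproof}

\section{The aligned $(2,2;2)$-MAC}\label{sec:aligned}
We call a channel {\em aligned} if $\Delta_1\Delta_2\ge0$. Changing the symbol of user 2 then moves the output probability weakly in the same direction for both symbols of user 1. Every 3-parameter channel is aligned. Let
\[
\Theta=(ad-bc)(\bar a\bar d-\bar b\bar c).
\]
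Relabeling any of the three alphabets preserves $\Delta_1\Delta_2$, $\delta_0\delta_1$ and $\Theta$, and changes $\Psi$ at most by a reflection of the square. By relabeling the inputs we arrange that
\begin{equation}\label{eq:norm}
\Delta_1\ge\Delta_2\ge0,\qquad \Delta_1>0 .
\end{equation}
Then $\delta$ is nondecreasing and $T'<0$. Relabeling $X_2$ and $Y$ together preserves (\ref{eq:norm}) and replaces $\delta(q)$ by $-\delta(\bar q)$. We may therefore assume $\delta(q)\ge0$ at any given point, and $\delta>0$ on $[0,1]$ if $\delta_0\delta_1>0$. We will also use
\begin{equation}\label{eq:dets}
\Delta_1u_2-\Delta_2u_1=ad-bc,\qquad \Delta_1\bar u_2-\Delta_2\bar u_1=\bar b\bar c-\bar a\bar d .
\end{equation}
If $\delta>0$, the second quantity is positive, so that $\Theta\le0$ means $ad\ge bc$.

\subsection{A curve through all stationary points}
\begin{lem}\label{lem:sign}
Let $\Delta_1\ge\Delta_2>0$, and let $(p,q)$ be stationary with $\delta(q)\ge0$. Then $\delta_0>0$ and $f_1(q)>0>f_2(q)$.
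\end{lem}
\begin{IEEEproof}
Since $\delta$ is affine, nondecreasing and not identically zero, $\delta_1>0$. In particular $0<c<1$. At the stationary point,
\begin{equation}\label{eq:fi}
f_i=wI_i'(q)+\Delta_i\bigl(\ell(u_i)-\ell(y)\bigr).
\end{equation}
If $\delta(q)=0$, we take (\ref{eq:fi}) as the definition of $f_i$.

{\em Step 1.} Suppose that $\delta(q)f_2\ge0$, and that $d>0$ or $\delta_0=0$. We claim that
\begin{equation}\label{eq:star}
q\delta_1\int_0^1t\,k_2\,dt\le\bar q\delta_0\int_0^1\bar t\,k_2\,dt .
\end{equation}
Here and in this step, terms with the factor $\delta_0$ are omitted if $\delta_0=0$. With $p,q,y$ fixed, consider
\[
F(\sigma)=D(u_2+\sigma\delta\,\|\,y)+w\bigl(H(u_2+\sigma\delta)-qH(c+\sigma\delta_1)-\bar qH(d+\sigma\delta_0)\bigr),\qquad \sigma\in[0,1].
\]
This function is convex, since mutual information is convex in the channel. Also $F(1)-F(0)=\partial_p\Psi=0$, so $F'(0)\le0$. Put $\ell_*=\int_0^1\ell(u_2(t))\,dt$. Then $I_2'=\Delta_2(\ell_*-\ell(u_2))$, and hence
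\[
0\ge F'(0)-\frac{\delta f_2}{\Delta_2}=w\Bigl(q\delta_1\bigl(\ell(c)-\ell_*\bigr)-\bar q\delta_0\bigl(\ell_*-\ell(d)\bigr)\Bigr).
\]
As $\frac{d}{dt}\ell(u_2(t))=k_2/\Delta_2$, integration by parts gives (\ref{eq:star}).

{\em Step 2.} Suppose that $\delta_0\le0$. If $\delta(q)>0$, then $h'(q)\le0$ by (\ref{eq:hprime}), so $f_1\le f_2$, and $f_2\ge0$ by (\ref{eq:stat}). Thus $\delta(q)f_2\ge0$ whether or not $\delta(q)$ vanishes. Since $\delta_0<0$ implies $d>0$, Step 1 applies. But the left side of (\ref{eq:star}) is positive and the right side is not. Hence $\delta_0>0$.

{\em Step 3.} Suppose that $f_2\ge0$, so that $f_1\le0$. Since $u_2<y<u_1$, (\ref{eq:fi}) gives
\begin{equation}\label{eq:slopes}
I_1'(q)<0<I_2'(q).
\end{equation}
If $ad\le bc$, then $u_2/u_1$ and $\bar u_2/\bar u_1$ are nondecreasing by (\ref{eq:dets}), and so is $k_1/k_2$. By (\ref{eq:green}), $I_1'(q)\ge I_2'(q)k_1(q)/k_2(q)$, which contradicts (\ref{eq:slopes}).

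If $ad>bc$, then $d>0$ and $u_1/u_2$ is increasing. So $\delta/u_i$ is increasing, and therefore $\delta k_i$ is increasing, for $i=1,2$. By (\ref{eq:green}) and (\ref{eq:slopes}),
\[
0>I_1'(q)\ge\frac{\delta(q)k_1(q)}{2}\Bigl(\frac{\bar q^2}{\delta_1}-\frac{q^2}{\delta_0}\Bigr),
\qquad\text{hence}\qquad \frac q{\bar q}>\sqrt{\frac{\delta_0}{\delta_1}} .
\]
Since $\delta^{3/2}k_2$ is also increasing, Chebyshev's integral inequality gives
\[
\frac{\int_0^1t\,k_2\,dt}{\int_0^1\bar t\,k_2\,dt}\ge\frac{\int_0^1t\,\delta(t)^{-3/2}dt}{\int_0^1\bar t\,\delta(t)^{-3/2}dt}=\sqrt{\frac{\delta_0}{\delta_1}} .
\]
For the equality we used $\int_0^1t\,\delta^{-3/2}dt=2\delta_1^{-1/2}(\sqrt{\delta_0}+\sqrt{\delta_1})^{-2}$ and its mirror image. The product of the last two bounds contradicts (\ref{eq:star}). Thus $f_2<0$, and $f_1>0$ by (\ref{eq:stat}).
\end{IEEEproof}

Until Theorem \ref{thm:main}, we assume that $\Delta_1\ge\Delta_2>0$ and $\delta_0>0$. Let
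\[
J=\{q\in(0,1):f_1(q)>0>f_2(q)\}.
\]

\begin{lem}\label{lem:interval}
If $J$ is not empty, it is an interval $(q_L,q_R)$ on which $h'>0$ and $f_1,f_2$ are strictly decreasing. If $q_L>0$, then $f_2(q_L)=0$. Furthermore, $\max_{[0,1]^2}\Psi\le\sup_J\phi$.
\end{lem}
\begin{IEEEproof}
Both functions $1/k_i$ have second derivative $-2$, so $1/k_1-1/k_2$ is affine. (A similar observation is used for Poisson channels in \cite{kim}.) We have $(1/k_i)'=k_i^{-1/2}V'(u_i)/\sqrt{V(u_i)}$, and $V'/\sqrt V$ is strictly decreasing. Hence $1/k_1-1/k_2$ has negative slope if it has a zero. So $k_1-k_2$ changes sign at most once, and only from negative to positive.

By (\ref{eq:ids}), $\delta^2h'$ is therefore quasiconcave, and $\{h'>0\}$ is an interval. This interval contains $J$, and $f_1',f_2'<0$ on it. Thus $J$ is an interval, with $f_1(q_L)>0=f_2(q_L)$ if $q_L>0$, and $f_1(q_R)=0>f_2(q_R)$ if $q_R<1$. For $q\in(0,1)$, apply (\ref{eq:dual}) with $t$ the point of $[q_L,q_R]$ nearest to $q$. This gives $\Psi(p,q)\le\phi(t)$, and the last claim follows by continuity.
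\end{IEEEproof}

On $J$, we solve the {\em second} equation of (\ref{eq:stat}) for $p$ and define
\[
P=\frac{-f_2}{f_1-f_2}\in(0,1),\qquad \eta=u_2+P\delta,\qquad E=\ell(\eta)-h .
\]
By Lemmas \ref{lem:reduction} and \ref{lem:sign}, the stationary points are exactly the points $(P(q),q)$ with $q\in J$ and $E(q)=0$. As $h'>0$, we can use $h$ as the coordinate on $J$. A dot denotes $d/dh$, and we put $\rho=\dot\eta$. Then
\begin{equation}\label{eq:Edot}
\dot E=\frac{\rho-V(\eta)}{V(\eta)},\qquad \phi'=h'(r-\eta).
\end{equation}
In particular, $\phi'$ and $E$ have opposite signs. At a stationary point, $\phi''=-h'^2V(\eta)\dot E$, and the Hessian determinant is $\phi''\,\partial_p^2\Psi$, where $\partial_p^2\Psi<0$. So the point is a nondegenerate local maximum if $\dot E>0$, and a nondegenerate saddle if $\dot E<0$.

\subsection{A convexity property}
Since $V$ is strictly concave, the following proposition limits the number of zeros of $\dot E$.

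\begin{prop}\label{prop:convex}
If $J$ is not empty, the following holds on $J$:
\begin{itemize}
\item $\rho>0$, and $\rho$ is a convex function of $\eta$.
\item If $ad\ge bc$, then $E$ is a strictly convex function of $h$, and its limit at $q_L$ is negative.
\end{itemize}
\end{prop}
\begin{IEEEproof}
For a pair $z=(z_1,z_2)$, write $\langle z\rangle=Pz_1+\bar Pz_2$ and $[z]=(z_1-z_2)/\delta$. With $V_i=V(u_i)$ and $V_i'=V'(u_i)$, define
\[
x_i=\dot u_i=\frac{\Delta_i}{h'}>0,\qquad m_i=\frac{\mu x_i^2}{V_i},\qquad n_i=\frac{\mu x_i^3V_i'}{V_i^2},\qquad o_i=\frac{2\mu x_i^4(V_i'^2+V_i)}{V_i^3},
\]
\[
s=\langle x\rangle,\quad M=\langle m\rangle,\quad N=\langle n\rangle,\quad O=\langle o\rangle,\quad \beta=s+M,\quad g=2[x]+[m].
\]

{\em Derivatives.} The third identity in (\ref{eq:ids}) says that $-h''/h'^2=g$. Hence
\[
\dot x_i=gx_i,\qquad \dot m_i=2gm_i-n_i,\qquad \dot n_i=3gn_i-o_i .
\]
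Differentiating $\langle f\rangle=0$ and using (\ref{eq:ids}), we get $\dot P\delta=\beta$. Therefore, for every pair $z$,
\[
\frac{d}{dh}\langle z\rangle=\langle\dot z\rangle+\beta[z],\qquad \frac{d}{dh}[z]=[\dot z]-[x][z].
\]
Since $\eta=\langle u\rangle$, these rules give
\begin{gather}
\rho=s+\beta=2s+M>0,\qquad \dot\rho=3g\beta-N,\label{eq:rho}\\
\dot\beta=3g\beta-N-gs-\beta[x],\qquad \dot g=2g^2-3g[x]-[n],\qquad \dot N=3gN-O+\beta[n].\notag
\end{gather}
Put $\Sigma=\frac32g^2-3g[x]-[n]=\frac32[m]^2+3[x][m]-[n]$. One more differentiation yields
\[
\ddot\rho=4\beta\Sigma+(9\beta-3s)g^2-6gN+O .
\]
Using $\rho=2s+M$ and $\beta=s+M$, we arrive at
\begin{equation}\label{eq:key}
\rho^3\,\frac{d^2\rho}{d\eta^2}=\rho\ddot\rho-\dot\rho^2=4\beta\rho\,\Sigma+3s^2g^2+2s\,(3Mg^2-3Ng+O)+(MO-N^2).
\end{equation}

{\em Signs.} We show that all four terms are nonnegative. Since $n_i^2\le m_io_i$, the Cauchy-Schwarz inequality gives $N^2\le MO$. This settles the fourth term. It also settles the third, whose bracket is a quadratic in $g$ with $M,O\ge0$ and discriminant $9N^2-12MO\le0$.

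It remains to prove $3[x][m]\ge[n]$. From $1/V(u)=1/u+1/\bar u$ and $V'(u)/V(u)^2=1/u^2-1/\bar u^2$ we obtain
\[
\delta^2\bigl(3[x][m]-[n]\bigr)=\mu\bigl(R(u_1,u_2)+R(\bar u_1,\bar u_2)\bigr),
\]
where
\[
R(v_1,v_2)=3(x_1-x_2)\Bigl(\frac{x_1^2}{v_1}-\frac{x_2^2}{v_2}\Bigr)-(v_1-v_2)\Bigl(\frac{x_1^3}{v_1^2}-\frac{x_2^3}{v_2^2}\Bigr).
\]
Let $\xi_i=x_i/v_i>0$, $\sigma=\xi_1+\xi_2$ and $\tau=\sqrt{\xi_1\xi_2}\le\sigma/2$. The inequality of arithmetic and geometric means, applied to the first two summands below, gives
\begin{align*}
R&=2v_1^2\xi_1^3+2v_2^2\xi_2^3+v_1v_2(\sigma^3-6\sigma\tau^2)\\
&\ge v_1v_2(4\tau^3+\sigma^3-6\sigma\tau^2)=v_1v_2(\sigma-2\tau)(\sigma^2+2\sigma\tau-2\tau^2)\ge0 .
\end{align*}
Hence $\Sigma\ge0$, and the first claim follows.

{\em The case $ad\ge bc$.} By (\ref{eq:dets}), the numbers $\omega_i=x_i/u_i$ satisfy $\omega_1\ge\omega_2$. Write $2x_i+m_i=u_i\lambda_i$, where $\lambda_i=2\omega_i+\mu\omega_i^2/\bar u_i$. Then $\lambda_1\ge\lambda_2$, so
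\[
g=[u\lambda]\ge\lambda_1\ge2\omega_1,\qquad \rho=\langle u\lambda\rangle\le g\eta .
\]
Since $V_i'/V_i\le1/u_i$, we have $n_i\le m_i\omega_i$, and thus $N\le gM/2$. By (\ref{eq:rho}),
\[
\dot\rho\ge g\bigl(3s+\tfrac52M\bigr)>g\rho\ge\rho^2/\eta .
\]
So $\rho/\eta$ is strictly increasing, and the same holds for $\dot E=\rho/(\eta\bar\eta)-1$.

Next, $ad\ge bc>0$ implies $0<d<b<1$. Hence $h$, $f_i$ and $\phi$ are smooth at $q_L$, even if $q_L=0$. As $f_1(q_L)>0\ge f_2(q_L)$, we have $h'(q_L)>0$, and $E$ extends continuously to $q_L$.

Let $q_L>0$. Then $\eta=u_2$ at $q_L$. The functions $k_i=(\Delta_i/u_i)^2u_i/\bar u_i$ satisfy $k_1\ge k_2$ on $(0,1)$, so $I_1-I_2$ is concave and hence nonnegative. Therefore $h=w(I_1-I_2)/\delta-T\ge-T>\ell(u_2)$, which gives $E(q_L)<0$.

Let $q_L=0$. Then $h(0)=-T(0)$, so $r(0)=p_*b+\bar p_*d$ for some $p_*\in(0,1)$, and $\phi'(0)=\partial_q\Psi(p_*,0)$. By (\ref{eq:dets}), $\Delta_1>\Delta_2$. The affine functions $u_1,u_2$ therefore meet at some $q_c<0$, with common value $(ad-bc)/(\Delta_1-\Delta_2)\ge0$. For $p=p_*$, the expression $I(X_1;Y)=H(y)-pH(u_1)-\bar pH(u_2)$ is convex and nonnegative on $[q_c,1]$ and vanishes at $q_c$. So it is nondecreasing. Together with $I_i'(0)>0$, this gives $\phi'(0)>0$, and $E(0)<0$ by (\ref{eq:Edot}).
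\end{IEEEproof}

The inequality $\Sigma\ge0$ says that $h$ has nonpositive Schwarzian derivative. Conditions of this kind are a classical means of limiting the number of attracting orbits of interval maps \cite{singer}.

\subsection{The number of stationary points}
We can now state the main result, without any normalization of the channel.

\begin{thm}\label{thm:main}
For a $(2,2;2)$-MAC with $(a-b)(c-d)\ge0$ whose output depends on both inputs, and for $0<w_1\le w_2$, the following holds:
\begin{itemize}
\item[(i)] If $(a-c)(b-d)\le0$, there is no stationary point, unless $w_1=w_2$ and three of $a,b,c,d$ are equal.
\item[(ii)] If $(a-c)(b-d)>0$ and $\Theta\le0$, there is at most one stationary point. If it exists, it is a global maximizer.
\item[(iii)] If $(a-c)(b-d)>0$ and $\Theta>0$, there are at most three stationary points. If there are three, they are nondegenerate and, in the order of $q$, are a local maximum, a saddle and a local maximum. One of these maxima is then global.
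\end{itemize}
\end{thm}
\begin{IEEEproof}
Assume (\ref{eq:norm}). First let $\Delta_2=0$, so that $\Theta=-c\bar c\Delta_1^2\le0$. At a stationary point $\delta(q)\neq0$, since otherwise $\partial_p\Psi=wI_1>0$. As $f_2\equiv0$, (\ref{eq:stat}) gives $f_1(q)=0$, and thus $h'(q)=0$. By (\ref{eq:dual}), the point is a global maximizer. If $\delta_0\delta_1\le0$, both terms in (\ref{eq:hprime}) are nonpositive. They vanish together only if $\mu=0$ and $\delta_0\delta_1=0$, which is the exception in (i). If $\delta_0\delta_1>0$, then $\delta^2h'$ is strictly monotone for $\mu>0$ by (\ref{eq:ids}), and a positive constant for $\mu=0$ by (\ref{eq:hprime}). So at most one $q$ is possible, and (\ref{eq:stat}) determines $p$.

Now let $\Delta_2>0$. Part (i) follows from Lemma \ref{lem:sign}. In (ii) and (iii) we may assume $\delta>0$, and we have to count the zeros of $E$ in $J$.

In (ii), $E$ is strictly convex in $h$ and starts with a negative value. It has at most one zero, at which it changes from negative to positive. By (\ref{eq:Edot}), this zero maximizes $\phi$ on $J$, and Lemma \ref{lem:interval} shows that it gives a global maximizer.

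In (iii), $\rho-V(\eta)$ is strictly convex in $\eta$, so $\dot E$ has at most two zeros. By Rolle's theorem, $E$ has at most three. If $E$ has three, the two zeros of $\dot E$ strictly interlace them. Then $\dot E$ has the signs $+,-,+$ at the zeros of $E$, which determines their types. The sign pattern of $\phi'$ on $J$ is $+,-,+,-$, and Lemma \ref{lem:interval} gives the last claim.
\end{IEEEproof}

For $a=b$ we have $\Theta\le0$, so (i) and (ii) contain the theorem of \cite{bw}. If both $(a-b)(c-d)\ge0$ and $(a-c)(b-d)\ge0$, the channel stays aligned when the users are exchanged. Theorem \ref{thm:main} then covers all positive weight vectors. For example, a 3-parameter channel with $a\notin[d,c]$ has no stationary point when user 1 has the strictly larger weight, a case not treated in \cite{bw}.

The proof also shows how to find all stationary points in (iii) by a fixed number of bisections. The signs of $f_1$, $f_2$ and $k_1-k_2$ tell on which side of a given $q$ the interval $J$ lies. Within $J$, one locates the minimum of $\rho-V(\eta)$, then the zeros of this function, and finally the zeros of $E$ on the resulting intervals of monotonicity. All functions involved are explicit. The values found are compared with the four edges of the square, which are single-user problems.

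The bound in (iii) cannot be lowered for any choice of weights.

\begin{prop}\label{prop:three}
For all $0<w_1\le w_2$, some switch channel has three nondegenerate stationary points, two of which are global maximizers. Consequently, a nonempty open set of aligned channels has exactly three stationary points.
\end{prop}
\begin{IEEEproof}
For the channel (\ref{eq:switch}), $\Delta_1=\Delta_2=\bar\epsilon$, $\delta\equiv\epsilon$ and $\Theta>0$. Also $\Psi(\bar p,\bar q)=\Psi(p,q)$, so $(1/2,1/2)$ is stationary. Thus $1/2\in J$ and $E(1/2)=0$. The same symmetry gives $h(\bar q)=-h(q)$ and $\eta(\bar q)=1-\eta(q)$, so $\rho$ is even about $\eta=1/2$. By (\ref{eq:hprime}) and (\ref{eq:rho}), its value there is
\[
\rho_\epsilon=2x+\frac{4\mu x^2}{1-\epsilon^2},\qquad x=\frac{\epsilon\bar\epsilon}{2wH(\epsilon)-4\mu\bar\epsilon\artanh\epsilon}>0 .
\]
As $\epsilon\to0$, we have $\rho_\epsilon\to0$. If $\mu=0$, then $\rho_{1/2}=1/(4\ln2)>1/4$. If $\mu>0$, then $x\ge\epsilon\bar\epsilon/(2wH(\epsilon))$ shows that $\rho_\epsilon\to\infty$ as $\epsilon\to1$. So the open set $S=\{\epsilon:\rho_\epsilon<1/4\}$ has a boundary point $\epsilon_0\in(0,1)$.

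For $\epsilon=\epsilon_0$, the strictly convex function $\rho-V(\eta)$ is even about $1/2$ and vanishes there. It is therefore positive elsewhere, and we can fix $q_1\in J$ with $q_1>1/2$ and $E(q_1)>0$. For $\epsilon\in S$ close to $\epsilon_0$, we still have $q_1\in J$ and $E(q_1)>0$, but now $\dot E<0$ at $q=1/2$. Hence $E$ has a zero in $(1/2,q_1)$, and by symmetry another one below $1/2$. The claims follow from Theorem \ref{thm:main}(iii), the symmetry of $\Psi$ and the persistence of nondegenerate points.
\end{IEEEproof}

\section{The non-aligned $(2,2;2)$-MAC}\label{sec:nonaligned}
For the sum-rate, the alignment assumption can be removed.

\begin{thm}\label{thm:sum}
Let $w_1=w_2$. If $a,b,c,d$ take at least three distinct values, there are at most three stationary points, and this bound is attained. If they take only two values, there are infinitely many.
\end{thm}
\begin{IEEEproof}
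If there are only two values, then $pL_1+\bar pL_2$ is an affine function of $y$. So $\Psi$ depends on $y$ alone, and is maximal at some $y_*$ strictly between the two values. The set $\{y=y_*\}$ separates the open square and is therefore infinite.

Suppose now that there are at least three values. Since $\Psi=I(X_1,X_2;Y)$, the users may be exchanged. By Theorem \ref{thm:main}, only the case $\Delta_1\Delta_2<0$, $\delta_0\delta_1<0$ remains. Then $u_1$ and $u_2$ meet at some $q_c\in(0,1)$, with common value $y_c\in(0,1)$. In the affine coordinates $\sigma=p\Delta_1+\bar p\Delta_2$ and $z=q-q_c$,
\[
y=y_c+\sigma z,\qquad \Psi=H(y)+l_0\sigma z+l_1\sigma+l_2z+l_3
\]
with constants $l_j$. If $l_1=l_2=0$, evaluation at the four corners shows that $H$ agrees with an affine function at $a,b,c,d$. This contradicts strict concavity. The stationarity equations
\[
z(\ell(y)-l_0)=l_1,\qquad \sigma(\ell(y)-l_0)=l_2
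\]
thus force $\ell(y)\ne l_0$. So a stationary point is determined by $y$, which satisfies
\[
(y-y_c)(\ell(y)-l_0)^2=l_1l_2 .
\]
The derivative of the left side is the product of $\ell-l_0$ and $\ell-l_0+2(y-y_c)/V$. The second factor has derivative $(3V-2(y-y_c)V')/V^2$, which is positive because $(y-y_c)(1-2y)\le y\bar y$. Each factor has at most one zero, so there are at most three solutions. Proposition \ref{prop:three} shows that three occur.
\end{IEEEproof}

For unequal weights, the bound three does not extend to all channels. A degenerate example is the noisy modulo-two adder $a=d=\bar b=\bar c$, for which the whole line $q=1/2$ is stationary. Perturbing it gives examples that are stable.

\begin{prop}\label{prop:four}
If $1<w_2/w_1<4/3$, a nonempty open set of non-aligned channels has at least four nondegenerate stationary points, including two local maxima and two saddles.
\end{prop}
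\begin{IEEEproof}
For real $\alpha,\gamma,\kappa$ and small $\epsilon>0$, put $\alpha_1=\alpha+\gamma$, $\alpha_2=\alpha-\gamma$ and
\[
a=\frac34+\frac{\epsilon\alpha_1+\epsilon^2\kappa}2,\quad b=\frac14+\frac{\epsilon\alpha_1-\epsilon^2\kappa}2,\quad c=\frac14+\frac{\epsilon\alpha_2}2,\quad d=\frac34+\frac{\epsilon\alpha_2}2 .
\]
Substitute $p=(1+\sigma)/2$ and $q=1/2+\epsilon(z-\gamma)$, and let $\Lambda=\ln3$. Up to terms of order $\epsilon^3$,
\begin{gather*}
2u_1-1=\epsilon(\alpha+z),\qquad 2u_2-1=\epsilon(\alpha-z),\qquad 2y-1=\epsilon(\alpha+\sigma z),\\
L_1=H(\tfrac14)-\epsilon^2\bigl(\tfrac23\alpha_1^2+\Lambda\alpha_1(z-\gamma)+\tfrac12\Lambda\kappa\bigr),\qquad
L_2=H(\tfrac14)-\epsilon^2\bigl(\tfrac23\alpha_2^2-\Lambda\alpha_2(z-\gamma)\bigr).
\end{gather*}
Hence $\epsilon^{-2}\bigl(\Psi-w(\ln2-H(\frac14))\bigr)$ extends analytically to $\epsilon=0$. Up to an additive constant, its value there is
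\[
\Psi_0(\sigma,z)=-\tfrac12(\sigma^2+\mu)z^2+w\bigl(\Lambda\gamma+(\Lambda-1)\alpha\sigma\bigr)z+l\sigma ,
\]
where $l$ is $w\Lambda\kappa/4$ plus a term independent of $\kappa$. Choose $\gamma$ and $\alpha$ so that $w\Lambda\gamma=\sqrt\mu$ and $w(\Lambda-1)\alpha=1$. The number $l$ remains free.

The function $\Psi_0$ is a strictly concave quadratic in $z$. With $\tau=\sigma/\sqrt\mu$,
\[
\max_z\Psi_0=\frac12+\frac{\tau}{1+\tau^2}+l\sqrt\mu\,\tau .
\]
The critical points of this function solve $(\tau^2-1)/(1+\tau^2)^2=l\sqrt\mu$. The left side has nondegenerate maxima of height $1/8$ at $\tau=\pm\sqrt3$. For $l\sqrt\mu$ slightly below $1/8$, there are thus four simple solutions near $\pm\sqrt3$. They satisfy $|\sigma|<1$ because $3\mu<1$. They give two nondegenerate maxima and two nondegenerate saddles of $\Psi_0$. These persist for small $\epsilon>0$, and then for all nearby channels.
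\end{IEEEproof}

\section{Conclusions}\label{sec:conclusions}
For aligned $(2,2;2)$-MACs and $w_1\le w_2$, the weighted sum-rate has at most three interior stationary points, unless the weights are equal and three of $a,b,c,d$ coincide. This bound is sharp for every weight vector. The uniqueness proved in \cite{bw} extends to a full-dimensional class, where the stationary point is globally optimal if it exists, but it does not extend to all channels. For the sum-rate, three is the exact maximum over all channels with at least three distinct rows. For non-aligned channels with $w_1<w_2$, we have shown only that four nondegenerate stationary points can occur. Whether more than four isolated ones are possible remains open.

\end{document}
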